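# The cost of an unknown conditional graph in efficient sparse multivariate regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint methods for sparse multivariate regression use the dependence among the responses to estimate the coefficients more precisely. We determine when the full gain can be realized. Suppose there are $n$ observations of $q$ Gaussian responses, each column of the precision matrix has sparsity $d$, and a covariate affects $r$ responses. For a single coefficient under an orthogonal design, the minimax relative excess risk over oracle generalized least squares is shown to be of exact order
$$\min\Big\{1,\ \frac{d\,\min(d,\sqrt r)\,\log q}{n}\Big\}$$
on the usual capped-$\ell_1$ class. For exactly sparse graphs the order is the same up to a logarithmic factor, and for a known graph it drops to $\min(1,d/n)$. Efficient estimation can therefore be impossible even when the support of the coefficient matrix is known and every conditional regression is estimated consistently. The upper bounds are attained in polynomial time and extend to correlated designs.

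## 1 Introduction

Multivariate regression with correlated errors allows one response to be used to remove noise from another. In a genetic study, for instance, a transcript that is unaffected by a variant can serve as a control for a correlated transcript that is affected. When the error precision matrix is known, generalized least squares (GLS) makes the best use of such controls (Zellner, 1962). When the responses outnumber the observations, the controls have to be found from the data, and it is not clear how much of the gain survives.

Rothman et al. (2010) estimated the coefficient and precision matrices by penalized likelihood. Wang (2013) regressed each response on the covariates and on the residuals of the other responses, and stated a normal limit governed by the conditional error variance. Chen, Ren, Zhao and Zhou (2016) obtained efficient estimators in the same model, but for the entries of the precision matrix. For the coefficients, Kurata and Kariya (1996) bounded the efficiency loss of Zellner's estimator, which needs $q<n$. Tan et al. (2018) proved that GLS with a graphical Lasso weight is efficient when $qd^4\log^2q=o(n)$, allowing sub-Gaussian errors. Zhou and Zhang (2026) treated many covariates and a covariate-dependent covariance, with a fixed number of responses. The squared spectral-norm rate $d^2\log q/n$ for sparse precision matrices (Yuan, 2010; Cai et al., 2016) suggests the sufficient condition $d^2\log q=o(n)$. However, a lower bound for the whole precision matrix says nothing about one regression coefficient, and we know of no result giving the sparsity that is necessary.

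In this paper, we show that the answer depends on a parameter absent from these conditions, namely the number $r$ of responses affected by a covariate. A neighbor that is itself affected cannot serve as a control. The efficient estimator must reach through the affected responses to the unaffected ones, and many undetectable edges can then matter collectively. The resulting threshold is $d\min(d,\sqrt r)\log q=o(n)$. In particular, the spectral-norm condition cannot be relaxed when $r\ge d^2$, and it is too strong when $r=o(d^2)$. The result also settles how far the normal limit in Wang (2013) can be taken. The variance stated there is in general below the information bound, and the information bound can be reached exactly under the above condition.

Section 2 defines the efficiency benchmark. Section 3 constructs the estimator, Section 4 states the lower and upper bounds, and Section 5 works out two examples. Section 6 lists what remains open, and all proofs are in the Appendix.

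## 2 Preliminaries

Consider the model
$$Y=XB+\mathbf e, \tag{1}$$
where $X$ is a fixed $n\times p$ matrix with columns $x^j$, and $B=(\beta_{jk})$ is $p\times q$. The rows $e_i$ of $\mathbf e$ are independent $N_q(0,\Sigma)$ vectors, its columns are denoted by $e^k$, and $\Omega=\Sigma^{-1}=(\omega_{kl})$. We assume $n\ge4$ and $q\ge3$, and put $L=\log q$ and $\lambda=(L/n)^{1/2}$. The $k$-th unit vector is $\mathbf 1_k$, and $\|\cdot\|$ is the Euclidean or Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum.

Let $B$ be supported on a set $\mathcal A$, and define
$$A_k=\{j:(j,k)\in\mathcal A\},\qquad S_j=\{k:(j,k)\in\mathcal A\},\qquad r=\max_j|S_j|.$$
We treat $\mathcal A$ as known, which strengthens the lower bounds; its selection is discussed in Section 4. Covariates with $S_j=\emptyset$ are deleted from $X$, so their number is unrestricted. Each $X_{A_k}$ is assumed to have full column rank.

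Fix $\kappa>1$ and an integer $d\ge1$. Among the precision matrices with eigenvalues in $[1/\kappa,\kappa]$, we consider three classes:

- $\mathcal U_0(d)$, with at most $d$ nonzero off-diagonal entries in each column;
- $\mathcal U_1(d)$, with $\sum_{l\ne k}\min(1,|\omega_{lk}|/\lambda)\le d$ for every $k$;
- $\mathcal U(G)$, with off-diagonal entries supported on a known graph $G$ of maximum degree $d$.

The capped-$\ell_1$ class $\mathcal U_1(d)$ contains $\mathcal U_0(d)$. Its sparsity measure is the one used for model (1) by Chen, Ren, Zhao and Zhou (2016).

Let $\mathcal L=\{XB:\operatorname{supp}B\subset\mathcal A\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal L$. Any nonzero linear functional of the coefficients can be written as $\theta=\langle U_0,XB\rangle$ with $U_0\in\mathcal L$. The statistic $\langle W,Y\rangle$ is unbiased for $\theta$ if and only if $\Pi W=U_0$, and $W=U_0$ gives separate least squares. The operator $\mathcal JU=\Pi(U\Omega)$ is self-adjoint on $\mathcal L$ with spectrum in $[1/\kappa,\kappa]$. Put $U^*=\mathcal J^{-1}U_0$ and $W^*=U^*\Omega$. The oracle GLS estimator $\hat\theta_{\rm GLS}=\langle W^*,Y\rangle$ is $N(\theta,V)$, where
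$$V=V(\Omega)=\langle U_0,\mathcal J^{-1}U_0\rangle\in\big[\|U_0\|^2/\kappa,\ \kappa\|U_0\|^2\big] \tag{2}$$
is the Cramér–Rao bound. For any unbiased $W$, we have $\langle W-W^*,W^*\Sigma\rangle=\langle W-W^*,U^*\rangle=0$, and so
$$\operatorname{Var}\langle W,Y\rangle=V+\langle W-W^*,(W-W^*)\Sigma\rangle. \tag{3}$$

The cost of not knowing $\Omega$ is measured by
$$\mathcal E(\mathcal U)=\inf_{\hat\theta}\ \sup_{\operatorname{supp}B\subset\mathcal A,\ \Omega\in\mathcal U}\ \frac{\mathbb E(\hat\theta-\theta)^2}{V(\Omega)}-1,$$
where the infimum is over all estimators. Separate least squares shows that $\mathcal E(\mathcal U)\le\kappa^2-1$.

If $\theta=\beta_{jk}$ and $x^j$ is orthogonal to the other columns of $X$, the information for the $j$-th row of $B$ is the separate block $\|x^j\|^2\Omega_{S_jS_j}$. Hence
$$\|x^j\|^2\,V=\big[(\Omega_{S_jS_j})^{-1}\big]_{kk}=\operatorname{Var}(e_{1k}\mid e_{1l},\ l\notin S_j). \tag{4}$$
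Only the unaffected responses are conditioned on. The regression in (4) can be far less sparse than the regression of one error on all the others.

## 3 Proposed methodology

The weight $W^*$ solves a linear system, and an iterative solver uses $\Omega$ only through products $\Omega v$ with $r$-sparse vectors $v$. Such a product can be estimated accurately even when the spectral-norm rate diverges.

Let $\hat\Sigma$ be the sample second moment matrix of a batch of $m\le n$ independent $N_q(0,\Sigma)$ vectors, and let $\lambda_m=(L/m)^{1/2}$. For a large constant $C_0$, define
$$\Phi(v,w_0)\in\arg\min\big\{\|w-w_0\|_1:\ \|\hat\Sigma w-v\|_\infty\le C_0\lambda_m\|v\|\big\}, \tag{5}$$
with $\Phi=0$ if the program is infeasible. Let $\tilde\Omega$ have columns $\Phi(\mathbf 1_k,0)$, as in Cai et al. (2011). Let $\hat\Omega$ be a symmetric matrix nearest to $\tilde\Omega$ in $\|\cdot\|_1$, as in Yuan (2010). The product estimator is
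$$\hat w(v)=\begin{cases}\Phi(v,\hat\Omega v),& r<d^2,\\ \hat\Omega v,& r\ge d^2,\end{cases} \tag{6}$$
followed by projection onto the ball of radius $\kappa\|v\|$. With $w_0=0$, program (5) is the estimator of Chen, Xu and Wu (2016), which needs $\Omega v$ to be nearly sparse. Centering at $\hat\Omega v$ removes the contribution of the strong edges.

When $G$ is known, let $N_k$ consist of $k$ and its neighbors, and use instead
$$\hat w(v)_k=(m-|N_k|-1)\,v_{N_k}^\top(m\hat\Sigma_{N_kN_k})^{-1}\mathbf 1_k, \tag{7}$$
with $\hat w=0$ if $m<2d+8$. This is a bias-corrected least squares refit of the conditional regressions.

Let $Q$ and $Q_\perp$ be orthonormal bases of the column space of $X$ and of its orthogonal complement. The rows of $Q_\perp^\top Y$ are independent $N_q(0,\Sigma)$ vectors, and they are independent of $Q^\top Y$.

> **Algorithm 1.**
>
> *Step 1.* Put $I=\lfloor\sqrt n/2\rfloor$ and $U^{(1)}=0$. From the rows of $Q_\perp^\top Y$, form disjoint batches of sizes $m_i=\lfloor n/\{4(I+1-i)^2\}\rfloor$, $i=1,\dots,I$.
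>
> *Step 2.* For $i=1,\dots,I$, write $U^{(i)}=XH$ with $H$ supported on $\mathcal A$. Apply $\hat w$, computed from batch $i$, to each row of $H$. Call the result $\hat H$ and set $W^{(i)}=X\hat H$. Let $U^{(i+1)}$ be the projection of $U^{(i)}+\kappa^{-1}(U_0-\Pi W^{(i)})$ onto the ball of radius $\kappa\|U_0\|$ in $\mathcal L$.
>
> *Step 3.* Set $\hat W=W^{(I)}+U_0-\Pi W^{(I)}$ and return $\hat\theta=\langle\hat W,Y\rangle$.

The *orthonormal version* of the algorithm writes $U^{(i)}=QH$ and $W^{(i)}=Q\hat H$ in Step 2, and uses either (7) or the second line of (6). The batch sizes sum to less than $n/2$, and the computation consists of polynomially many linear programs and matrix operations. The parameter $d$ is used only to choose between the cases in (6) and (7).

## 4 Asymptotic properties

We use the following conditions, where $a_1$ and $a_2$ are positive constants.

**(A1)** $\operatorname{rank}(X)\le n/2$.

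**(A2)** $\Lambda_{\max}(X^\top X/n)\le a_1$, and $\Lambda_{\min}(X_{A_k}^\top X_{A_k}/n)\ge1/a_1$ for every nonempty $A_k$.

**(A3)** $n\le q^{a_2}$.

**(A4)** $\theta=\beta_{jk}$ for some $(j,k)\in\mathcal A$, where $x^j$ is orthogonal to the other columns of $X$ and $|S_j|=r\le q/2$.

Conditions (A1)–(A3) are used for the upper bounds, and the first two involve only the active covariates. Condition (A4) is used for the lower bounds. The design conditions hold, for example, with a single standardized treatment variable. Below, $c$ and $C$ are positive constants depending only on $\kappa,a_1,a_2$ and the exponent $\nu$. With $r_*=\min(r,d^3)$, define
$$\psi_1=\frac{d\min(d,\sqrt r)\log q}{n},\qquad \psi_0=\frac{d\log q}{n}+\frac{d^2}{n}\log\Big(1+\frac{\sqrt{r_*\log q}}{d}\Big).$$

**Theorem 1.** *(Lower bounds) Suppose that (A4) holds.*

*(a) If $q\ge\max(d^\nu,C)$ for some $\nu>2$, then $\mathcal E(\mathcal U_1(d))\ge c\min(1,\psi_1)$.*

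*(b) If $q\ge\max(d^\nu,C)$ for some $\nu>3$, then $\mathcal E(\mathcal U_0(d))\ge c\min(1,\psi_0)$.*

*(c) If $k$ has $d$ neighbors in $G$ outside $S_j$, then $\mathcal E(\mathcal U(G))\ge c\min(1,d/n)$.*

*The bounds remain valid if all coefficients in $\mathcal A$ are required to exceed any given number.*

**Theorem 2.** *(Upper bounds) Suppose that (A1) holds. For every linear functional $\theta$, Algorithm 1 satisfies*
$$\mathbb E(\hat\theta-\theta)^2-V=\mathbb E(\hat\theta-\hat\theta_{\rm GLS})^2\le C\,\frac Dn\,V$$
*in each of the following cases.*

*(a) $\Omega\in\mathcal U_1(d)$, (A2) and (A3) hold, and $D=d\min(d,\sqrt r)\log q$.*

*(b) $\Omega\in\mathcal U_1(d)$, (A3) holds, the orthonormal version is used, and $D=d^2\log q$.*

*(c) $\Omega\in\mathcal U(G)$, the orthonormal version is used with (7), and $D=d$.*

Under the conditions of both theorems, therefore,
$$\mathcal E(\mathcal U_1(d))\asymp\min(1,\psi_1),\qquad \mathcal E(\mathcal U(G))\asymp\min(1,d/n).$$
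For exactly sparse graphs the bounds differ by at most a logarithm, since $\psi_0\ge c\psi_1/\log q$. They agree when $r$ is bounded. They also agree, at the rate $d^2\log q/n$, when $r\ge d^{2+\epsilon}$ for a fixed $\epsilon>0$ and $q$ is polynomial in $d$.

Call a sequence of estimators *efficient over $\mathcal U$* if $V^{-1/2}(\hat\theta-\theta)$ converges in distribution to $N(0,1)$, uniformly in $B$ and $\Omega\in\mathcal U$.

**Theorem 3.** *(Asymptotic normality) Suppose that (A1)–(A4) and the condition in the relevant part of Theorem 1 hold as $n\to\infty$.*

*(a) An efficient estimator over $\mathcal U_1(d)$ exists if and only if $\psi_1\to0$.*

*(b) An efficient estimator over $\mathcal U_0(d)$ exists if $\psi_1\to0$, and only if $\psi_0\to0$.*

*(c) An efficient estimator over $\mathcal U(G)$ exists if and only if $d/n\to0$.*

*The sufficiency statements need only (A1)–(A3).*

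If $\mathcal A$ is replaced by a selection consistent estimate, the output of Algorithm 1 is unchanged with probability tending to one, so the normal limit persists. The same holds for $G$. Thus, once both supports are recovered, efficiency needs no sparsity of the graph beyond $d=o(n)$. The larger thresholds in (a) and (b) are caused by edges that are too weak to be selected.

## 5 Examples

**Example 1 (the conditional variance).** Theorem 2 of Wang (2013) assigns to the estimator of $\beta_{jk}$ the variance $\omega_{kk}^{-1}[(X_{A_k}^\top X_{A_k})^{-1}]_{jj}$. This is the information bound that would apply if all other columns of $B$ were known. By (4), under an orthogonal design it is strictly smaller than $V$ as soon as $k$ has a neighbor in $S_j$. For instance, let one covariate with $\|x\|^2=n$ affect both of two responses, whose errors have unit variances and correlation $0.9$. The formula gives $0.19/n$, whereas $V=1/n$ is the minimax risk even with $\Sigma$ known. So the conditional variance cannot be attained uniformly in $B$, and $V$ is the appropriate benchmark.

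**Example 2 (a phase diagram).** Take one standardized covariate and $q=n^4$. Let $d=\lceil n^a\rceil$ and $r=\lceil n^b\rceil$, with $0\le a<1$ and $0\le b\le3$. Since $\psi_0\ge c\,d\min(d,\sqrt r)/n$, Theorem 3 shows that an efficient estimator over the exactly sparse class $\mathcal U_0(d)$ exists if and only if
$$a+\min(a,\,b/2)<1.$$
Take $a=2/3$. Every column of $\Omega$ can then be estimated with squared error of order $n^{-1/3}\log n$, while the spectral-norm rate diverges. Efficient estimation is possible if the covariate affects $n^{1/2}$ responses, and impossible if it affects $n^{2/3}$ of them. With the graph known, it is possible in both cases.

## 6 Summary

This article determines the price of learning the conditional graph when the aim is an efficient regression coefficient. The price depends on both the sparsity of the graph and the number of responses that share a covariate.

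Three questions remain open. For exactly sparse graphs, the logarithmic gap between $\psi_0$ and $\psi_1$ has not been closed outside the regimes noted in Section 4. The upper bounds use (A1) and normality to obtain residuals independent of the fitted values, so they do not cover designs with more active covariates than observations. Finally, the lower bounds are proved for a covariate orthogonal to the others. They show that Theorem 2(a) is optimal over its class of designs, but a particular correlated design may be easier.

## Appendix

**Proof of Theorem 1.** We construct finitely supported priors on $\Omega$ under which $\Omega_{S_jS_j}$ is constant. Let $v$ equal $(\Omega_{S_jS_j})^{-1}\mathbf 1_k$ on $S_j$ and zero elsewhere. In each construction $v\ge0$ and $v_k\le2$. By Lemma 1 below, it then suffices to bound from below
$$\Delta=\mathbb E\operatorname{Var}(v^\top\Omega e_1\mid\mathbf e), \tag{8}$$
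where $\Omega$ is drawn from the prior. Put $\rho=\min\{1/5,(1-1/\kappa)/3\}$.

*A tree of affected responses.* Choose $1\le r_0\le r_*$ and put $g=\lfloor r_0^{1/3}/2\rfloor$. If $g\ge1$, let $T\subset S_j$ be a complete $g$-ary tree of depth three rooted at $k$. It has at most $4g^3\le r$ vertices, and its degrees are at most $g+1\le d$. Let $K$ be the identity minus $\rho g^{-1/2}$ times the adjacency matrix of $T$. If $g=0$, let $T=\{k\}$ and $K=1$, and regard $k$ as a leaf. In both cases the number $R$ of leaves satisfies $r_0/64\le R\le r_0$.

The adjacency matrix has spectral norm at most $2\sqrt g$, so the eigenvalues of $K$ lie in $[1-2\rho,1+2\rho]$. The Neumann series shows that $K^{-1}$ has nonnegative entries. It also shows that the common value $v_*$ of $K^{-1}\mathbf 1_k$ on the leaves satisfies
$$v_*\ge\rho^3R^{-1/2}. \tag{9}$$
By symmetry, the leaf block $\Gamma_0$ of $K^{-1}$ has constant row sums. This sum is an eigenvalue of $\Gamma_0$, so it is at most $2$.

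*Hidden controls.* Choose $\mu>0$ and integers $h,b$ with $1\le h\le\min(b,\lceil R/2\rceil)$. Put
$$\delta=(\mu/n)^{1/2},\qquad N=\lceil Rb/(2h)\rceil,\qquad M=\lfloor q/(2N)\rfloor.$$
Take $N$ disjoint pools of $M$ responses outside $S_j$, and draw $t_i$ uniformly from pool $i$, independently over $i$. Independently, draw $(u_1,\dots,u_N)$ uniformly from the configurations in which each $u_i\in\{0,\delta\}^T$ is supported on exactly $h$ leaves and no leaf is used more than $b$ times.

Any $N-1$ such vectors use fewer than $R/2$ leaves to capacity, because $(N-1)h<Rb/2$. Hence configurations exist. Moreover, given the other vectors, the support of $u_i$ is a uniform $h$-subset of a set of more than $R/2$ *free* leaves.

Set $\Omega_{TT}=K$ and $\Omega_{T,t_i}=\Omega_{t_i,T}^\top=-u_i$, and let all other entries be those of the identity. The nonnegative matrix $\sum_iu_iu_i^\top$ has row sums at most $hb\delta^2$. Thus, if $hb\delta^2\le\rho^2$, the eigenvalues of $\Omega$ lie in $[1-3\rho,1+3\rho]\subset[1/\kappa,\kappa]$.

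Suppose that
$$\mu+\min\Big\{6h\mu,\ \frac{2h^2}{R}(e^{6\mu}-1)\Big\}\le\log\frac M{32}. \tag{10}$$
Decreasing $\mu$ preserves (10) and the sparsity constraints, so we decrease it if necessary until $hb\delta^2\le\rho^2$. Lemma 2 then gives, in terms of the original $\mu$,
$$\Delta\ge c\min(1,\ hb\mu/n). \tag{11}$$
We shall have $N\le d^2$ in (a) and $N\le d^3$ in (b). In both cases $\log(M/32)\ge\epsilon L$ for large $q$, with some $\epsilon=\epsilon(\nu)\in(0,1)$. Put $d'=\lceil d/2\rceil$. After its tree edge is counted, each leaf has a sparsity budget of at least $d'$, because $g\ge1$ implies $d\ge2$.

*Part (a).* Take $r_0=\min(r,d^2)$, so that $\sqrt R\le d'$, and set
$$h=\lceil R/2\rceil,\qquad b=\lfloor d'\sqrt R\rfloor\ge R,\qquad \mu=\epsilon L/(7R).$$
Then $h\delta/\lambda\le b\delta/\lambda\le d'$, so $\Omega\in\mathcal U_1(d)$. Also $N\le b\le d^2$, and the left side of (10) is at most $7h\mu\le\epsilon L$. Finally, $hb\mu\ge c\,d\sqrt R\,L$, so (11) proves (a).

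*Part (b).* Take $b=d'$, which ensures $\Omega\in\mathcal U_0(d)$. The choice $r_0=h=1$ and $\mu=\epsilon L/7$ has $N\le d$ and gives the first term of $\psi_0$.

For the second term take $r_0=r_*$. If $R<L$, this term is at most $8dL/n$ and there is nothing more to prove. Otherwise set
$$h=\big\lceil\tfrac12\min(d,\sqrt{RL})\big\rceil,\qquad \mu=\frac{\epsilon}{18}\log\Big(1+\frac{RL}{h^2}\Big).$$
Then $h\le\min(b,\lceil R/2\rceil)$. If $d\le\sqrt{RL}$, then $h=b$ and $N\le R\le d^3$. Otherwise $R\le d^2$ and $N\le Rb\le d^3$. Bernoulli's inequality gives $e^{6\mu}-1\le\epsilon RL/(3h^2)$, and $1+RL\le q^2$ gives $\mu\le\epsilon L/9$. Hence (10) holds. Since $h$ lies between $\frac12\min(d,\sqrt{RL})$ and $\min(d,\sqrt{RL})$,
$$h\log(1+RL/h^2)\ge c\,d\log(1+\sqrt{RL}/d).$$
Together with $R\ge r_*/64$ and (11), this proves (b).

*Part (c).* Start from the identity, and set $\omega_{kt}=\omega_{tk}=-\delta s_t$ for the $d$ neighbors $t$ of $k$. Here the $s_t$ are independent uniform signs and $\delta=\rho\max(n,d)^{-1/2}$. Then $v=\mathbf 1_k$. The determinant does not depend on the signs, so they are independent a posteriori, with means $\tanh\xi_t$, where $\xi_t=\delta\langle e^k,e^t\rangle$. Consequently,
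$$\Delta=\delta^2\sum_t\mathbb E\big(e_{1t}^2\operatorname{sech}^2\xi_t\big).$$
The error variances lie in $[1,2]$ and $|\Sigma_{kt}|\le2\delta$, so $\mathbb E\xi_t^2\le\delta^2(4n^2\delta^2+8n)\le1/3$. The event $\{|\xi_t|\le1,\ |e_{1t}|\ge1/2\}$ therefore has probability at least $1/4$. Thus $\Delta\ge cd\delta^2$, which proves (c). ∎

**Lemma 1.** *Assume (A4). Consider a finitely supported prior on $\mathcal U$ under which $\Omega_{S_jS_j}$ is constant, and define $v$ and $\Delta$ as in (8). Then $\mathcal E(\mathcal U)\ge\Delta/v_k$. If $v\ge0$, this remains true when all coefficients in $\mathcal A$ must exceed a given number.*

**Proof of Lemma 1.** Fix $B^0$ supported on $\mathcal A$, with entries as large as required. Consider $B=B^0+\tau\mathbf 1_jv^\top/\|x^j\|$ for $\tau\ge0$. After subtracting $XB^0$ and rotating the rows, the data have the law of $\mathbf e$ with $\tau v$ added to its first row.

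Averaging over the prior gives a location family in $\tau$ whose density is a finite Gaussian mixture. Its score at zero is $\mathbb E(v^\top\Omega e_1\mid\mathbf e)$. Since $\mathbb E(v^\top\Omega e_1)^2=v^\top\Omega v=v_k$, its Fisher information is $v_k-\Delta$.

Apply the van Trees inequality (Gill and Levit, 1995) with the cosine-squared prior on $[0,2A]$. The Bayes risk for $\tau$ is at least $(v_k-\Delta+\pi^2/A^2)^{-1}$. Now $\theta=\beta^0_{jk}+\tau v_k/\|x^j\|$, and $V=v_k/\|x^j\|^2$ by (4). Letting $A\to\infty$ gives
$$1+\mathcal E(\mathcal U)\ge\frac{v_k}{v_k-\Delta}\ge1+\frac{\Delta}{v_k}.\qquad∎$$

**Lemma 2.** *For the prior with hidden controls, suppose that $hb\delta^2\le\rho^2$ and (10) holds. Then $\Delta\ge2^{-15}\rho^6hb\delta^2$.*

Random bipartite graphs with capped degrees were used for matrix estimation by Cai and Zhou (2012) and Cai et al. (2016), and the overlap calculation in Step 1 follows sparse detection theory (Baraud, 2002). The additional difficulty here is that the quantity in (8) depends on the data themselves. Steps 2 and 3 address this.

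**Proof of Lemma 2.** Let $\mathbf e_T$ be the block of tree columns. Given $\Omega$, its rows have precision matrix $K-\sum_iu_iu_i^\top$. Given also $\mathbf e_T$, the other columns are independent normal vectors with identity covariance. Column $t_i$ has mean $\mathbf e_Tu_i$, and the rest have mean zero. Furthermore,
$$v^\top\Omega e_1=e_{1k}-\gamma F,\qquad F=\sum_{i=1}^Ne_{1t_i},\qquad\gamma=h\delta v_*.$$
By (9), $N\gamma^2\ge\rho^6hb\delta^2/2$. It remains to show that $\mathbb E\operatorname{Var}(F\mid\mathbf e)\ge2^{-14}N$.

*Step 1: one pool.* Fix $i$ and the other vectors $w=(u_l)_{l\ne i}$. Let $\pi_w$ be the conditional prior of $u_i$, and put $P=\sum_{l\ne i}u_lu_l^\top$ and $\Gamma=(K-P)^{-1}$. Let $\mathbb P_0$ be the law under which the rows of $\mathbf e_T$ are $N(0,\Gamma)$ and pool $i$ is independent standard noise. Given $(u_i,t_i)=(u,t)$, the likelihood ratio of $\mathbf e_T$ and pool $i$ with respect to $\mathbb P_0$ is
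$$f_{u,t}=(1-u^\top\Gamma u)^{n/2}\exp\langle e^t,\mathbf e_Tu\rangle.$$
The likelihood of the full data, as a function of $(u,t)$, is also proportional to $f_{u,t}$. We claim that, for independent $u,u'\sim\pi_w$,
$$\chi:=\mathbb E_{u,u'}\mathbb E_0(f_{u,t}f_{u',t})\le M/32. \tag{12}$$

The matrix $P$ is supported on the leaves, so the leaf block of $\Gamma$ is $(\Gamma_0^{-1}-P)^{-1}=\sum_{l\ge0}(\Gamma_0P)^l\Gamma_0$. This block is nonnegative with row sums at most $2/(1-2\rho^2)\le3$. Therefore $\alpha=u^\top\Gamma u$, $\alpha'=u'^\top\Gamma u'$ and $x=u^\top\Gamma u'$ all lie in $[0,3h\delta^2]\subset[0,1/8]$. A Gaussian integral gives
$$\mathbb E_0(f_{u,t}f_{u',t})=\Big\{\frac{(1-\alpha)(1-\alpha')}{1-\alpha-\alpha'-2x}\Big\}^{n/2}\le\exp(n\alpha\alpha'+2nx).$$
Since $h\le b$, we have $n\alpha\alpha'\le9\mu hb\delta^2\le\mu$.

On the free leaves, adding a nonnegative diagonal matrix turns $\Gamma/3$ into a doubly stochastic matrix, which is an average of permutation matrices. The law of $u'$ is invariant under these permutations. Jensen's inequality therefore gives $\mathbb Ee^{2nx}\le\mathbb Ee^{6\mu O}$, where $O$ is the number of leaves shared by $u$ and $u'$.

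Clearly $O\le h$. The moment generating function of the hypergeometric variable $O$ is also at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Hence $\mathbb Ee^{6\mu O}\le\exp\{2h^2R^{-1}(e^{6\mu}-1)\}$, and (10) implies (12).

*Step 2: resampling.* For $i=1,\dots,N$ in turn, replace $(u_i,t_i)$ by a draw $(u_i',t_i')$ from its conditional law given $\mathbf e$ and the current values of the other pairs. Each step preserves the joint law of the parameters and the data. So $F'=\sum_ie_{1t_i'}$ has the same joint law with $\mathbf e$ as $F$, and
$$\mathbb E(F-F')^2\le4\,\mathbb E\operatorname{Var}(F\mid\mathbf e). \tag{13}$$

Write $F-F'=\sum_iZ_i$ with $Z_i=e_{1t_i}-e_{1t_i'}$, and put $w_i=(u_1',\dots,u_{i-1}',u_{i+1},\dots,u_N)$. The $i$-th draw has probabilities proportional to $\pi_{w_i}(u)f_{u,t}$, so it uses only $w_i$, $\mathbf e_T$ and pool $i$.

Let $\mathcal G$ be generated by $\mathbf e_T$ and all the $u_l$ and $u_l'$. Given $\mathcal G$, the joint density of the triples $(t_i,t_i',\text{pool }i)$ is a product over $i$. Its $i$-th factor is proportional to the density of pool $i$ given $(u_i,t_i,\mathbf e_T)$ times the probability of the $i$-th draw. The $Z_i$ are thus conditionally independent, and $z_i=\mathbb E(Z_i\mid\mathcal G)$ is a function of $(w_i,u_i,u_i',\mathbf e_T)$. Therefore
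$$\mathbb E(F-F')^2\ge\sum_i\mathbb E(Z_i-z_i)^2. \tag{14}$$

*Step 3: anti-concentration.* Condition on $w_i=w$ and drop the index $i$. Let $\mathbb Q$ be the product law under which $u,u'\sim\pi_w$, the positions $t,t'$ are uniform, and the data follow $\mathbb P_0$. Define
$$\bar f=\mathbb E_{u,t}f_{u,t},\qquad\ell_u=\mathbb E_0(f_{u,t}\mid\mathbf e_T),\qquad\bar\ell=\mathbb E_u\ell_u.$$
Just before the $i$-th draw, the parameters and data have their original joint law. So the actual law of $(u,t,u',t',\mathbf e_T,\text{pool})$ has density $f_{u,t}f_{u',t'}/\bar f$ with respect to $\mathbb Q$.

Let $\mathcal B=\{\bar f<\max(1,\bar\ell)/8\}$. Since $\mathbb E_0\bar\ell=1$,
$$\mathbb P(\mathcal B)=\mathbb E_0(\bar f;\mathcal B)\le\mathbb E_0(1+\bar\ell)/8=1/4.$$
On $\mathcal B^c$ we have $1/\bar f\le8$, so (12) gives
$$\mathbb P(\mathcal B^c,\ t=t')\le8\chi/M\le1/4.$$

When $t\ne t'$, the factor $f_{u,t}f_{u',t'}/(\ell_u\ell_{u'})$ is, given $\mathbf e_T$, the likelihood ratio of a mean shift in two distinct columns. Under this shifted law $Z$ is normal with variance $2$. It therefore falls within $\eta$ of any fixed number with probability at most $\eta$. Using $1/\bar f\le8/\bar\ell$ on $\mathcal B^c$,
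$$\mathbb P(\mathcal B^c,\ t\ne t',\ |Z-z|\le\eta)\le8\eta\,\mathbb E_{\mathbb Q}(\ell_u\ell_{u'}/\bar\ell)=8\eta.$$

With $\eta=1/32$, the three bounds give $\mathbb P(|Z-z|>1/32)\ge1/4$. Hence $\mathbb E(Z_i-z_i)^2\ge2^{-12}$, and (13) and (14) complete the proof. ∎

**Proof of Theorem 2.** Define
$$\varepsilon_i^2=\frac{\mathbb E\|U^{(i)}-U^*\|^2}{\|U_0\|^2},\qquad \eta_i^2=\frac{\mathbb E\|W^{(i)}-U^{(i)}\Omega\|^2}{\|U_0\|^2}.$$
The matrix $H$ in iteration $i$ is independent of batch $i$, and in case (a) its rows are $r$-sparse. Applying Lemma 3 below to each row gives
$$\mathbb E(\|\hat H-H\Omega\|^2\mid H)\le CD\|H\|^2/m_i.$$
In case (a), (A2) gives $\|X(\hat H-H\Omega)\|^2\le a_1n\|\hat H-H\Omega\|^2$ and $n\|H\|^2\le a_1\|U^{(i)}\|^2$. In the other cases multiplication by $Q$ is an isometry. Since $\|U^{(i)}\|\le\kappa\|U_0\|$ and $m_i\ge n/\{8(I+1-i)^2\}$, in all cases
$$\eta_i\le C(I+1-i)(D/n)^{1/2}.$$

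Before projection, the error of the next iterate is
$$(\mathrm{Id}-\kappa^{-1}\mathcal J)(U^{(i)}-U^*)-\kappa^{-1}\Pi(W^{(i)}-U^{(i)}\Omega).$$
The projection does not increase its norm, because $\|U^*\|\le\kappa\|U_0\|$. With $\varrho=1-\kappa^{-2}$, it follows that $\varepsilon_{i+1}\le\varrho\varepsilon_i+\eta_i/\kappa$. Since $D\ge1$ and $\varrho^{I-1}\le Cn^{-1/2}$,
$$\varepsilon_I\le\kappa\varrho^{I-1}+C(D/n)^{1/2}\sum_{l\ge0}(l+2)\varrho^l\le C(D/n)^{1/2}.$$

Next, $\hat W-W^*=(\mathrm{Id}-\Pi)(W^{(I)}-W^*)$, so
$$\mathbb E\|\hat W-W^*\|^2\le(\eta_I+\kappa\varepsilon_I)^2\|U_0\|^2\le C(D/n)\|U_0\|^2.$$
The columns of $\hat W$ and $W^*$ lie in the column space of $X$, and $\hat W$ depends only on $Q_\perp^\top Y$. As $\Pi\hat W=U_0$, identity (3) applies conditionally on $\hat W$. Its last term is the conditional second moment of $\hat\theta-\hat\theta_{\rm GLS}$, and it is at most $\kappa\|\hat W-W^*\|^2$. The theorem now follows from (2). ∎

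**Lemma 3.** *Let $v$ be deterministic and $1\le m\le n$. Then $\mathbb E\|\hat w(v)-\Omega v\|^2\le CD\|v\|^2/m$ in each case of Theorem 2, provided in case (a) that $v$ has at most $r$ nonzero entries.*

**Proof of Lemma 3.** Consider first (a) and (b), and normalize $\|v\|=1$. The final projection does not increase the error and makes it at most $2\kappa$. We may therefore assume $D/m\le c_0$ for a small constant $c_0$, so that $d\lambda_m^2\le c_0$. We may also discard an event of probability at most $C/m$.

For a unit vector $x$, each coordinate of $\hat\Sigma\Omega x-x$ is an average of centered products of two normal variables with variances at most $\kappa$. By Bernstein's inequality and (A3), for large $C_0$,
$$\|\hat\Sigma\Omega x-x\|_\infty\le C_0\lambda_m\quad\text{for all }x\in\{v,\mathbf 1_1,\dots,\mathbf 1_q\},$$
except with probability $q^{-a_2}\le1/m$. Theorem 1 of Raskutti et al. (2010) states that, except with probability $Ce^{-cm}$,
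$$(y^\top\hat\Sigma y)^{1/2}\ge\tfrac14\|\Sigma^{1/2}y\|-9\max_l\Sigma_{ll}^{1/2}\,\lambda_m\|y\|_1\quad\text{for all }y.$$
On these events, $\Omega x$ is feasible in (5) for each of the listed $x$. For any other feasible $w$, the difference $y=w-\Omega x$ satisfies $y^\top\hat\Sigma y\le2C_0\lambda_m\|y\|_1$, and hence
$$\|y\|^2\le C(\lambda_m\|y\|_1+\lambda_m^2\|y\|_1^2). \tag{15}$$

Take $y=(\tilde\Omega-\Omega)\mathbf 1_k$. Since $\lambda_m\ge\lambda$, the vector $\Omega\mathbf 1_k$ has $\ell_1$ norm at most $d\lambda_m$ outside a set of at most $d+1$ coordinates. The $\ell_1$ minimality of $\tilde\Omega\mathbf 1_k$ then gives
$$\|y\|_1\le2\sqrt{d+1}\,\|y\|+2d\lambda_m.$$
Squaring, substituting (15) and using $d\lambda_m^2\le c_0$ yields $\|y\|_1\le Cd\lambda_m$. Thus $\|\hat\Omega-\Omega\|_1\le2\|\tilde\Omega-\Omega\|_1\le Cd\lambda_m$.

By symmetry the same bound holds in spectral norm, which settles the second line of (6) for every $v$. For the first line, $y=\Phi(v,\hat\Omega v)-\Omega v$ satisfies
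$$\|y\|_1\le2\|(\hat\Omega-\Omega)v\|_1\le Cd\sqrt r\,\lambda_m,$$
and (15) gives $\|y\|^2\le CD/m$.

In case (c), the claim is immediate if $m<2d+8$. Otherwise put $\Psi=(\Sigma_{N_kN_k})^{-1}$, whose spectral norm is at most $\kappa$. Since $\Omega\mathbf 1_k$ is supported on $N_k$, its restriction to $N_k$ equals $\Psi\mathbf 1_k$. Put $s=m-|N_k|\ge m/2+3$. The inverse Wishart moment formulas (von Rosen, 1988) show that (7) has mean $(\Omega v)_k$ and variance
$$\frac{(s+1)(v_{N_k}^\top\Psi\mathbf 1_k)^2+(s-1)\,\Psi_{kk}\,v_{N_k}^\top\Psi v_{N_k}}{s(s-3)}\le\frac{4\kappa^2\|v_{N_k}\|^2}{m}.$$
Summing over $k$ and using $\sum_k\|v_{N_k}\|^2\le(d+1)\|v\|^2$ completes the proof. ∎

**Proof of Theorem 3.** Sufficiency follows from Theorem 2, because $\hat\theta_{\rm GLS}$ is exactly $N(\theta,V)$. For necessity, by Theorem 1 it is enough to show that the existence of an efficient $\hat\theta$ forces $\limsup\mathcal E(\mathcal U)\le0$.

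Let $\xi=(\langle U_0,Y\rangle-\theta)/\|U_0\|$, which is centered normal with variance at most $\kappa$. For fixed $A>0$, let $\bar\theta$ be the projection of $\hat\theta$ onto the interval $\langle U_0,Y\rangle\pm A\|U_0\|$. This interval contains $\theta$ when $|\xi|\le A$. By (2),
$$\frac{(\bar\theta-\theta)^2}{V}\le\min\Big\{\frac{(\hat\theta-\theta)^2}{V},\ 4\kappa A^2\Big\}+4\kappa\,\xi^2\,1\{|\xi|>A\}.$$
By uniform convergence in distribution, the supremum of the expectation of the first term has limit superior at most one. The expectation of the second term tends to zero uniformly as $A\to\infty$. ∎
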